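# Latent Variable Models as Limits of Gaussian Ancestral Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian ancestral graph models are smooth, whereas the latent variable models they replace may be singular. This paper shows that the distinction is lost under limits of linear changes of variables. Every closed semialgebraic cone of covariance matrices, once nuisance variables are adjoined, is such a limit of the model of one maximal ancestral graph. This yields a complete list of the limit laws of deviances for a single edge, when the true covariance matrix may vary with the sample size. The list is the same as for tests between arbitrary semialgebraic models. In contrast, the χ² approximation is uniform for graphs in which no district contains a vertex together with a proper descendant. For tests of a randomized treatment, a graphical condition is shown to be necessary and sufficient for uniformity.

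**Key words:** ancestral graph, deviance, fixable vertex, latent variable, semialgebraic set, uniformity, universality.

## 1 Introduction

The aim of this paper is to find out how irregular a Gaussian ancestral graph model can be when the covariance matrix is not held fixed.

Richardson and Spirtes (2002), referred to below as RS, introduced ancestral graphs to describe directed acyclic graph (DAG) models after marginalizing and conditioning. One motive was statistical. A model with explicit latent variables may have boundaries and singular points, at which χ² tests fail. A Gaussian ancestral graph model is a curved exponential family, so Wilks' theorem holds at each of its distributions.

The size of a test, however, is a supremum over the null hypothesis. It is therefore natural to ask whether this regularity is uniform. Consider a treatment $t$, three outcomes, and the graph

$$\mathcal G_1:\qquad t\to y_1\to y_3,\qquad y_1\leftrightarrow y_2\leftrightarrow y_3. \tag{1}$$

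Its model is defined by $t\perp\!\!\!\perp y_2$ and $t\perp\!\!\!\perp y_3\mid y_1$. If $y_3$ is nearly a copy of $y_2$, then one pair of variables is nearly required to be both marginally and conditionally independent. That combination defines a singular model. As a result, the deviance for the edge $t\to y_1$ has a limit law with mean $1+2/\pi$, rather than 1.

We show that much more is true:

- Up to nuisance variables, every Gaussian latent variable DAG model has its closure as a limit of linear images of one ancestral graph model. The same holds for every closed semialgebraic cone of covariance matrices.
- Every null distribution of the deviance between two nested models of this kind is a limit of null distributions of the deviance for one edge.
- The irregularity can be located in the graph. It requires a vertex joined to one of its proper descendants by a bi-directed path.

Section 2 gives definitions and treats example (1). Section 3 proves the main result, Theorem 3.5, and Section 4 deduces the classification of limit laws. Section 5 gives graphical conditions for uniformity. Earlier work is described in Section 6, and Section 7 discusses the scope of the results.

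## 2 Basic Definitions

### 2.1 Models and Deviances

Let $\mathcal P_p$ be the set of positive definite $p\times p$ matrices. A *model* is a relatively closed subset of $\mathcal P_p$ that is invariant under multiplication by positive scalars. It is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski–Seidenberg theorem, the closure of any margin of a Gaussian DAG model is a semialgebraic model. Taking the closure does not change the supremum of the likelihood.

Let $S$ be the sample covariance matrix of $n\ge p$ independent centred normal vectors. Put

$$F_n(\Sigma)=n\{\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p\},\qquad \operatorname{dev}_n(\mathcal M)=\min_{\Sigma\in\mathcal M}F_n(\Sigma).$$

The *deviance* for non-empty models $\mathcal M_0\subseteq\mathcal M_1$ is

$$\Delta_n(\mathcal M_0,\mathcal M_1)=\operatorname{dev}_n(\mathcal M_0)-\operatorname{dev}_n(\mathcal M_1).$$

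With unknown means, its law would be that of $\frac{n}{n-1}\Delta_{n-1}$, so nothing is lost by centring.

For invertible $A$, write $A\cdot\Sigma=A\Sigma A^\top$, and likewise for sets. Deviances are unchanged if $A$ is applied to both the data and the models. We say that $W$ *whitens* $\Sigma$ if $W\cdot\Sigma=I$.

### 2.2 Ancestral Graphs

A simple graph $\mathcal G=(V,E)$ with edges $-,\to,\leftrightarrow$ is *ancestral* if:

- it has no directed cycle;
- no vertex is an ancestor of one of its spouses;
- no endpoint of an undirected edge has a parent or spouse.

A set $Z$ *blocks* a path if the path has a non-collider in $Z$, or a collider that is not an ancestor of $Z$. The graph is *maximal* if, for every non-adjacent pair, some set of other vertices blocks all paths between them. A *district* is a connected component of the bi-directed edges. The set of vertices without parents or spouses is denoted $\mathrm{un}_{\mathcal G}$.

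The model $\mathcal N(\mathcal G)$ consists of the matrices

$$\Sigma=B^{-1}\Xi B^{-\top},\qquad \Xi=\operatorname{diag}(\Lambda^{-1},\Omega). \tag{2}$$

Here $B$ has unit diagonal, and an off-diagonal entry $b_{\alpha\beta}$ vanishes unless $\beta\to\alpha$. The positive definite matrices $\Lambda$ and $\Omega$ are indexed by $\mathrm{un}_{\mathcal G}$ and its complement. Off the diagonal, they are supported on the undirected and bi-directed edges respectively.

By Theorem 8.7 of RS, row $\alpha$ of $B$ gives the residual from regressing $\alpha$ on its parents. Hence $\Sigma\in\mathcal N(\mathcal G)$ if and only if, for this choice of $B$, the matrix $B\Sigma B^\top$ has the form required of $\Xi$. In particular, $\mathcal N(\mathcal G)$ is a semialgebraic model.

### 2.3 Limits of Sets

For subsets of a Euclidean space, or of $\mathcal P_p$, we write $L_j\to L$ if two conditions hold:

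- every point of $L$ is a limit of points $x_j\in L_j$;
- every limit, in the ambient space, of points taken from a subsequence of the $L_j$ lies in $L$.

On closed sets this convergence is metrizable and compact. In Euclidean space it implies locally uniform convergence of the distance functions when $L\ne\emptyset$ (Rockafellar and Wets, 1998, Chapter 4).

A *degeneration* of a model $\mathcal M$ is a non-empty limit in $\mathcal P_p$ of sets $A_j\cdot\mathcal M$.

We use the following theorem (Bröcker, 1992; Lion and Speissegger, 2004).

> **(SA)** If $\{(\theta,x):x\in L_\theta\}$ is semialgebraic, then every limit of a sequence $L_{\theta_j}$ is semialgebraic.

The theorem is usually stated for Hausdorff limits of compact sets. To obtain this form, project stereographically onto a sphere, take closures and add the pole.

### 2.4 Limit Laws

A *limit law* of $(\mathcal M_0,\mathcal M_1)$ is a weak limit of the laws of $\Delta_{n_j}$ under $\Sigma_j\in\mathcal M_0$, where $n_j\to\infty$. These laws are tight, since $0\le\Delta_{n_j}\le F_{n_j}(\Sigma_j)$. Thus the $\chi^2_d$ approximation is uniform over $\mathcal M_0$ exactly when $\chi^2_d$ is the only limit law.

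Give matrices the norm $|H|^2=\frac12\operatorname{tr}(H^\top H)$. Let $Z$ be a standard normal vector in the resulting Euclidean space of symmetric matrices. The next Lemma adapts the argument of Chernoff (1954).

**Lemma 2.1** *Let $W_j$ whiten $\Sigma_j\in\mathcal M_0$, let $n_j\to\infty$, and suppose*

$$\sqrt{n_j}\,(W_j\cdot\mathcal M_i-I)\to C_i\qquad(i=0,1). \tag{3}$$

*Then under $\Sigma_j$ the deviance converges in law to $\operatorname{dist}^2(Z,C_0)-\operatorname{dist}^2(Z,C_1)$.*

*Proof:* In whitened coordinates, $Z_n=\sqrt n(S-I)$ converges in law to $Z$, and $F_n(I)=O_P(1)$. We have $F_n(\Sigma)=n\sum_a(\lambda_a-1-\log\lambda_a)$, where the $\lambda_a$ are the eigenvalues of $\Sigma^{-1}S$. Hence all matrices with $F_n(\Sigma)\le F_n(I)$ lie within $O_P(n^{-1/2})$ of $I$. These include both maximum likelihood estimates.

Uniformly for bounded $H$, we have $F_n(I+H/\sqrt n)=|Z_n-H|^2+o_P(1)$. So $\operatorname{dev}_n(\mathcal M_i)$ is, up to $o_P(1)$, the squared distance from $Z_n$ to the set on the left of (3). The result follows from the convergence of distance functions. □

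### 2.5 Example

Let $\mathcal G_0$ be graph (1) without the edge $t\to y_1$. Its model says only that $t$ is independent of the outcomes. Put $y_3=y_2+\delta\nu$. In the coordinates $(t,y_1,y_2,\nu)$, the model $\mathcal N(\mathcal G_1)$ is given by

$$\sigma_{t2}=0,\qquad \sigma_{t1}(\sigma_{12}+\delta\sigma_{1\nu})=\delta\,\sigma_{t\nu}\sigma_{11}.$$

Let these four variables be independent standard normals, and take $\delta=1/n$. Substituting $\Sigma=I+H/\sqrt n$ and rescaling, the equations tend to $h_{t2}=0$ and $h_{t1}h_{12}=0$. The implicit function theorem applies on a dense subset of the solutions, so the solution sets converge. Lemma 2.1 gives the limit law

$$Z_{t\nu}^2+\max(0,\;Z_{t1}^2-Z_{12}^2),$$

which has mean $1+2/\pi$.

Both models are exactly margins of DAG models. To see this, replace each bi-directed edge by a latent common parent. Positive definiteness gives $\omega_{22}>\omega_{12}^2/\omega_{11}+\omega_{23}^2/\omega_{33}$. So any $\Omega$ is obtained by letting the latent variables carry almost all the error variance of $y_1$ and $y_3$.

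Consequently, no other class of Gaussian models can avoid this example, provided that its models contain the DAG margins and obey their independence relations.

## 3 Degenerations of Ancestral Graph Models

For a model $\mathcal M$ on $k$ variables, let $\mathcal M^{[l,q]}$ be the following model for a vector $(X,U,\nu)$ with $k+l+q$ coordinates:

- the covariance matrix of $X$ lies in $\mathcal M$;
- the $l$ coordinates of $U$ are independent of $X$ and of one another;
- the conditional distribution of $\nu$ given $(X,U)$ is unrestricted.

The likelihood has three factors with variation independent parameters. Hence

$$\Delta_n(\mathcal M_0^{[l,q]},\mathcal M_1^{[l,q]})=\Delta_n(\mathcal M_0,\mathcal M_1), \tag{4}$$

where the right side is computed from $X$ alone.

This section is devoted to the following result.

**Theorem 3.5** *Let $\mathcal M_1,\dots,\mathcal M_r$ be semialgebraic models on $k$ variables. For $J\subseteq\{1,\dots,r\}$, put $\mathcal M_J=\bigcap_{i\in J}\mathcal M_i$, with $\mathcal M_\emptyset=\mathcal P_k$. There exist integers $l,q$, an ancestral graph $\mathcal G$ with distinguished bi-directed edges $e_1,\dots,e_r$, and invertible matrices $A_j$ with the following property. For every $J$, the graph $\mathcal G_J$ obtained by deleting $\{e_i:i\in J\}$ is maximal, and*

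$$A_j\cdot\mathcal N(\mathcal G_J)\to\mathcal M_J^{[l,q]}.$$

*The graph $\mathcal G$ has no undirected edges, and only one of its vertices has children.*

In words, deleting the edge $e_i$ imposes, in the limit, the hypothesis $\mathcal M_i$.

The proof has three steps. Missing edges express independence between linear forms, such independences express polynomial equations, and polynomial equations approximate semialgebraic sets.

### 3.1 Independence Between Linear Forms

Let $Y$ be a normal vector with a distinguished coordinate $Y_c$. A *statement* is a relation of one of the forms

$$a^\top Y\perp\!\!\!\perp b^\top Y,\qquad a^\top Y\perp\!\!\!\perp b^\top Y\mid Y_c.$$

Its *defining function* is the corresponding covariance or conditional covariance, regarded as a function of $\operatorname{cov}(Y)$. A list of statements is *regular* if the gradients of the defining functions are linearly independent at every common zero.

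Given $m$ statements and $K\subseteq\{1,\dots,m\}$, define a graph $\mathcal H(K)$. Its vertices are the coordinates of $Y$, together with new vertices $\alpha_i,\beta_i$ for $1\le i\le m$. Its edges are as follows:

- if statement $i$ is conditional, then $c\to\alpha_i$ and $c\to\beta_i$;
- if $i\in K$, then $\alpha_i$ and $\beta_i$ are not adjacent;
- every other pair is joined by a bi-directed edge.

The graph does not depend on the coefficient vectors $a_i,b_i$ of the statements.

**Lemma 3.1** *$\mathcal H(K)$ is a maximal ancestral graph. Its model is defined by one relation for each $i\in K$: $\alpha_i\perp\!\!\!\perp\beta_i$ if statement $i$ is marginal, and $\alpha_i\perp\!\!\!\perp\beta_i\mid c$ if it is conditional.*

*Proof:* Only $c$ has children, and none of them is its spouse. So the graph is ancestral.

Let $i\in K$. On a path from $\alpha_i$ to $\beta_i$, any inner vertex other than $c$ is a collider and is not an ancestor of $c$. A path containing such a vertex is blocked by both $\emptyset$ and $\{c\}$. The only other path is $\alpha_i\leftrightarrow c\leftrightarrow\beta_i$ in the marginal case, and $\alpha_i\leftarrow c\to\beta_i$ in the conditional case. These are blocked by $\emptyset$ and $\{c\}$ respectively. So the graph is maximal.

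Now apply the criterion of Section 2.2. The residual of a child of $c$ is automatically uncorrelated with $c$. The only remaining requirement is that the residuals of $\alpha_i$ and $\beta_i$ be uncorrelated for $i\in K$. □

For $\delta>0$, introduce new coordinates $\nu=(\nu_1,\nu_1',\dots,\nu_m,\nu_m')$ by

$$Y_{\alpha_i}=a_i^\top Y+\delta\nu_i,\qquad Y_{\beta_i}=b_i^\top Y+\delta\nu_i'.$$

Let $T_\delta$ be the invertible linear map from the variables of the graph to $(Y,\nu)$.

**Lemma 3.2** *Suppose that the statements indexed by $K$ form a regular list. As $\delta\to0$, the set $T_\delta\cdot\mathcal N(\mathcal H(K))$ converges to the set of positive definite covariance matrices of $(Y,\nu)$ under which $Y$ satisfies those statements.*

*Proof:* By Lemma 3.1, this set is the zero set of a map $f_\delta$ whose components are the marginal or conditional covariances of $a_i^\top Y+\delta\nu_i$ and $b_i^\top Y+\delta\nu_i'$. The map is jointly smooth in $\delta$ and the covariance matrix, also at $\delta=0$. The components of $f_0$ are the defining functions.

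By continuity, limits of zeros of $f_\delta$ are zeros of $f_0$. By regularity and the implicit function theorem, every zero of $f_0$ is such a limit. □

### 3.2 Polynomial Equations

Fix $N\ge k(k+1)/2$, a degree $D\ge2$, and $\eta>0$. For $z\in\mathbb R^N$, let $x(z)$ be the symmetric $k\times k$ matrix formed from the first $k(k+1)/2$ coordinates. For a word $w=a_1\cdots a_d$ in the letters $1,\dots,N$, put $z^w=z_{a_1}\cdots z_{a_d}$.

Let $Y$ consist of $X_1,\dots,X_k$ and the following *auxiliary* variables: $U_0,U_1,\dots,U_N$, and one variable $M_w$ for each non-empty word of length at most $D$. The distinguished coordinate is $U_0$, which we also write as $M_\emptyset$. The *structural statements* are:

- **(S1)** each $X_i$ is independent of each auxiliary variable;
- **(S2)** $\eta X_i+U_0\perp\!\!\!\perp X_{i'}-U_a$, where $i\le i'$ and $z_a$ is the $(i,i')$ entry of $x(z)$;
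- **(S3)** $M_w\perp\!\!\!\perp U_a-M_{wa}$, for $0\le|w|<D$ and $1\le a\le N$;
- **(S4)** $M_{wa}\perp\!\!\!\perp M_w-U_0$, for $1\le|w|<D$ and $1\le a\le N$;
- **(S5)** any two auxiliary variables other than $U_0$ are independent given $U_0$, unless they form a pair $\{M_w,M_{wa}\}$.

With a polynomial $P(z)=\sum_w c_wz^w$ of degree at most $D$, we associate the statement

$$[P]:\qquad U_0\perp\!\!\!\perp\sum_w c_w\eta^{-|w|}M_w.$$

Put $s=\operatorname{var}(U_0)$ and $z_a=\operatorname{cov}(U_0,U_a)/(\eta s)$.

**Lemma 3.3** *The structural statements form a regular list. Their solutions are parametrized by $z$ and the auxiliary variances, subject only to positive definiteness. On the solution set:*

*(i) $\operatorname{cov}(X)=s\,x(z)$;*

*(ii) the covariance of two distinct auxiliary variables is $s$ times a monomial of positive degree in $\eta z$;*

*(iii) the defining function of $[P]$ equals $sP(z)$.*

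*Proof:* We solve the equations one at a time. Statement (S1) makes the covariances between $X$ and the auxiliary variables zero. Statement (S2) then gives $\operatorname{cov}(U_0,U_a)=\eta\operatorname{cov}(X_i,X_{i'})$, which is (i).

For the empty word, (S3) gives $\operatorname{cov}(U_0,M_a)=s\eta z_a$. For non-empty $w$, taken in order of length, (S5), (S3) and (S4) give in turn

$$\begin{aligned}
\operatorname{cov}(M_w,U_a)&=\eta z_a\operatorname{cov}(U_0,M_w),\\
\operatorname{cov}(M_w,M_{wa})&=\operatorname{cov}(M_w,U_a),\\
\operatorname{cov}(U_0,M_{wa})&=\operatorname{cov}(M_w,M_{wa}).
\end{aligned}$$

By induction, $\operatorname{cov}(U_0,M_w)=s\eta^{|w|}z^w$. This proves (iii). The remaining instances of (S5) determine all other off-diagonal entries, and (ii) follows.

Each equation was solved for a new entry of the covariance matrix. That entry has coefficient $\pm1$ in the equation and occurs in no earlier equation. The Jacobian therefore has a non-singular triangular submatrix of full size, which proves regularity. □

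It follows from (iii) that the list remains regular after adding statements $[P_i]$, provided that the $P_i$ have independent gradients at their common zeros.

### 3.3 Semialgebraic Sets

**Lemma 3.4** *Given $\mathcal M_1,\dots,\mathcal M_r$, there exist $N$ and $D$ such that, for each $j\ge1$, there are polynomials $P_0^j,\dots,P_r^j$ on $\mathbb R^N$ of degree at most $D$ with the following properties. For every $J$, let $\mathcal Z_J^j$ be the common zero set of the $P_i^j$ with $i\in J\cup\{0\}$. Then:*

*(i) these polynomials have independent gradients on $\mathcal Z_J^j$;*

*(ii) $\sum_a z_a^2\le j+1$ on $\mathcal Z_J^j$;*

*(iii) $x(\mathcal Z_J^j)\cap\mathcal P_k\to\mathcal M_J$.*

*Proof:* For each $i$ there is a polynomial $f_i(x,t_i)\ge0$, with a vector $t_i$ of further unknowns, such that $x\in\mathcal M_i$ if and only if $f_i(x,t_i)=0$ for some $t_i$. Indeed, an inequality $g>0$ may be replaced by $t^2g=1$. Conjunctions are then expressed by sums of squares, and disjunctions by products.

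Put $z=(x,t_1,\dots,t_r,\tau_0,\dots,\tau_r)$. By compactness, there is $\rho_j>0$ such that the following holds for every $J$. If $\sum z_a^2\le j+1$ and $f_i\le2\rho_j$ for all $i\in J$, then $z$ is within $1/j$ of a common zero of these $f_i$. Define

$$P_0^j=\sum_a z_a^2-c_0,\qquad P_i^j=f_i/\rho_j+\tau_i^2-c_i\quad(1\le i\le r),$$

with $c_0\in[j,j+1]$ and $c_1,\dots,c_r\in[1,2]$. By Sard's theorem, almost every choice of these constants gives (i) for all $J$. Property (ii) is immediate.

For $J\neq\emptyset$, every point of $x(\mathcal Z_J^j)$ is within $1/j$ of $\mathcal M_J$. Hence, for every $J$, all limit points in $\mathcal P_k$ lie in $\mathcal M_J$.

Conversely, let $x\in\mathcal M_J$. For $i\in J$, choose $t_i$ with $f_i(x,t_i)=0$, and put $\tau_i=\sqrt{c_i}$. For the other $i\ge1$, put $t_i=0$ and $\tau_i=0$. For all large $j$, the equation $P_0^j=0$ can then be solved for $\tau_0$. Thus $x\in x(\mathcal Z_J^j)$, proving (iii). □

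### 3.4 Proof of Theorem 3.5

Take the polynomials of Lemma 3.4, and put $\eta=1/(j+1)$. Form the list of structural statements, followed by $[P_0^j],\dots,[P_r^j]$. The length $m$ of this list and the types of its statements do not depend on $j$. Let $l$ be the number of auxiliary variables, and put $q=2m$.

Let $K_J$ index the structural statements and the $[P_i^j]$ with $i\in J\cup\{0\}$. Put $\mathcal G_J=\mathcal H(K_J)$ and $\mathcal G=\mathcal G_\emptyset$. Thus $e_i$ joins the two vertices belonging to $[P_i^j]$. The graphical claims follow from the construction and Lemma 3.1.

Let $L_J^j\subseteq\mathcal P_{k+l}$ be the solution set of the statements indexed by $K_J$. We claim that

$$L_J^j\to\mathcal M_J^{[l,0]}. \tag{5}$$

By Lemma 3.4(ii), $\eta z\to0$ uniformly on $\mathcal Z_J^j$. Consider solutions converging in $\mathcal P_{k+l}$. Along them $s$ has a positive limit, so the off-diagonal auxiliary covariances tend to zero by Lemma 3.3(ii). Also $\operatorname{cov}(X)/s$ tends to a point of $\mathcal M_J$. Since $\mathcal M_J$ is a cone, the limit belongs to $\mathcal M_J^{[l,0]}$.

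Conversely, take a point of $\mathcal M_J^{[l,0]}$. Keep its auxiliary variances, and choose $z^j\in\mathcal Z_J^j$ with $x(z^j)\to\operatorname{cov}(X)/s$. The matrices given by Lemma 3.3 converge to the chosen point. They are therefore eventually positive definite, which proves (5).

The space $\mathcal P_{k+l+q}$ is homeomorphic to the product of $\mathcal P_{k+l}$ and the space of conditional distributions of $\nu$. So the inverse images of the $L_J^j$ in this space converge to $\mathcal M_J^{[l,q]}$.

By Lemmas 3.3 and 3.4(i), each list $K_J$ is regular. Fix a metric for the convergence of closed sets. By Lemma 3.2, there is $\delta_j>0$ such that, for all $J$, the set $T_{\delta_j}\cdot\mathcal N(\mathcal G_J)$ is within $1/j$ of the inverse image of $L_J^j$. Here $T_{\delta_j}$ is formed from the $j$th list. Take $A_j=T_{\delta_j}$. □

## 4 The Deviance for One Edge

A *one-edge test* is a pair $(\mathcal N(\mathcal G_0),\mathcal N(\mathcal G_1))$, where $\mathcal G_0$ and $\mathcal G_1$ are maximal ancestral graphs and $\mathcal G_0$ is obtained from $\mathcal G_1$ by deleting one edge. At each fixed null distribution, its deviance tends in law to $\chi^2_1$.

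### 4.1 Fixed Sample Size

**Theorem 4.1** *For any non-empty semialgebraic models $\mathcal M_0\subseteq\mathcal M_1$, there is a one-edge test, on $p$ vertices say, with the following property. For each $\Sigma\in\mathcal M_0$ there are $\Sigma_j\in\mathcal N(\mathcal G_0)$ such that, for every fixed $n\ge p$, the law of the one-edge deviance under $\Sigma_j$ converges to the law of $\Delta_n(\mathcal M_0,\mathcal M_1)$ under $\Sigma$.*

*Proof:* Apply Theorem 3.5 to the two models. Obtain $\mathcal G_1$ by deleting the edge belonging to $\mathcal M_1$, and $\mathcal G_0$ by deleting both edges. Choose $\Sigma_j\in\mathcal N(\mathcal G_0)$ with $A_j\cdot\Sigma_j\to\operatorname{diag}(\Sigma,I)$.

Generate all the transformed samples from one standard normal sample, using symmetric square roots. Their sample covariance matrices then converge almost surely to a positive definite $S$.

The function $F_n$ is jointly continuous in its argument and the sample covariance. Its sublevel sets lie in compact subsets of $\mathcal P_p$, uniformly for sample covariances near $S$. Hence its minimum over $A_j\cdot\mathcal N(\mathcal G_i)$ converges to its minimum over $\mathcal M_i^{[l,q]}$. Now use (4). □

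For example, the theorem applies to the test of $m$ factors against $m+1$ factors in factor analysis.

### 4.2 The Set of Limit Laws

**Theorem 4.2** *For a probability law $\mu$, the following are equivalent:*

*(i) $\mu$ is a limit law of a one-edge test;*

*(ii) $\mu$ is a limit law of a pair of nested semialgebraic models;*

*(iii) for some $d$, there are closed semialgebraic sets $C_0\subseteq C_1\subseteq\mathbb R^d$ with $0\in C_0$, such that $\mu$ is the law of*

$$\operatorname{dist}^2(Z,C_0)-\operatorname{dist}^2(Z,C_1),\qquad Z\sim N(0,I_d).$$

*In (i), the law is attained along a sequence $\Sigma_n$ whose condition numbers are bounded by a power of the sample size $n$.*

*Proof:* (i)⇒(ii) is immediate.

(ii)⇒(iii). Pass to a subsequence along which (3) holds. The sets on the left of (3) belong to a semialgebraic family indexed by $(n,W)$, with $n$ real. So their limits are semialgebraic by (SA). The limits are closed, are nested and contain 0. Apply Lemma 2.1.

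(iii)⇒(i). Let $\mathcal M_i$ be the model for $(X_0,X)\in\mathbb R^{1+d}$ given by

$$X_0\sim N(0,a),\qquad X\mid X_0\sim N(xX_0,\;bI_d),\qquad x\in C_i,\quad a,b>0.$$

This is a semialgebraic model. Let $T$ be the sum of squares of the observations on $X_0$. Let $\hat x$ be the least squares estimate and $R$ the residual sum of squares. Then

$$\Delta_n=nd\,\log\frac{R+T\operatorname{dist}^2(\hat x,C_0)}{R+T\operatorname{dist}^2(\hat x,C_1)}.$$

Take $x=0$, $b=1$ and $a=1/n$. Then $\sqrt T\,\hat x\sim N(0,I_d)$, while $T$ and $R/(nd)$ tend to 1 in probability. So the law of $\Delta_n$ tends to $\mu$. Theorem 4.1 supplies a one-edge test which, for each $n\ge p$, has a null distribution of its deviance within Lévy distance $1/n$ of the law of $\Delta_n$. This proves (i).

For the last claim, fix the one-edge test, and obtain semialgebraic limits $C_0',C_1'$ as in (ii)⇒(iii). Consider real $n\ge1$ and matrices $W$ whitening a member of $\mathcal N(\mathcal G_0)$. Let $e(n,W)$ be the sum of the two Hausdorff distances, on the sphere of Section 2.3, between the sets on the left of (3) and the $C_i'$.

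The function $e_*(n)=\inf_W e(n,W)$ is semialgebraic, and hence eventually monotone. It tends to zero along a sequence, so it tends to zero. By semialgebraic choice, there is a semialgebraic map $W(n)$ with $e(n,W(n))<e_*(n)+1/n$ (van den Dries, 1998, Chapters 3 and 6). Semialgebraic functions of one variable grow at most polynomially (Bochnak et al., 1998, Section 2.6). Take $\Sigma_n=W(n)^{-1}\cdot I$ and apply Lemma 2.1. □

**Corollary 4.3** *For every $d$, $\chi^2_d$ is a limit law of a one-edge test. Hence no finite critical value keeps the asymptotic sizes of all one-edge tests bounded away from one.*

*Proof:* Take $C_0=\{0\}$ and $C_1=\mathbb R^d$. □

Taking $C_1$ to be a half-line gives the equal mixture of $\chi^2_1$ and a point mass at zero. This law is usually associated with boundary points, which ancestral graph models do not have.

## 5 Graphical Conditions for Uniformity

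Following Richardson et al. (2023), call a vertex *fixable* if its district contains none of its proper descendants.

### 5.1 Graphs in Which Every Vertex Is Fixable

This class contains all undirected graphs, DAGs and bi-directed graphs. It also contains the graphs that can be arranged in ordered blocks in the sense of RS, Section 3.3. We shall prove:

**Theorem 5.2** *Suppose that every vertex of an ancestral graph $\mathcal G=(V,E)$ is fixable. Then every degeneration of $\mathcal N(\mathcal G)$ is a smooth submanifold of dimension $|V|+|E|$. For two such graphs with nested models, the only limit law is $\chi^2_d$, where $d$ is the difference in the numbers of edges.*

In the graphs of Theorem 3.5, every vertex except $c$ is fixable. One exceptional vertex therefore suffices to produce every limit law in Theorem 4.2.

Partition $V$ into *blocks*: the set $u=\mathrm{un}_{\mathcal G}$, and the districts of the remaining vertices. Let $\mathfrak A$ be the closed set of nilpotent matrices with zero diagonal blocks. Let $\mathfrak D$ be the space of symmetric block diagonal matrices. For $A\in\mathfrak A$ and $D\in\mathfrak D$, define

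$$\phi(A,D)=(I+A)^{-1}Q(I+A)^{-\top},\qquad Q=\operatorname{diag}\big((I-D_u)^{-1},\,I+D_{V\setminus u}\big),$$

whenever $Q$ exists and is positive definite.

**Lemma 5.1** *The following hold, with constants depending only on $|V|$.*

*(i) $\phi(A,D)=I+D-A-A^\top+O(|A|^2+|D|^2)$ near zero, and $|D-A-A^\top|^2=|D|^2+2|A|^2$.*

*(ii) If $\varepsilon=|\phi(A,D)-I|$ is sufficiently small, then $|A|+|D|=O(\varepsilon)$.*

*(iii) Suppose every vertex is fixable. Let $\Sigma$ be as in (2), and put $W=\Xi^{-1/2}B$. Then $W\cdot\mathcal N(\mathcal G)=\phi(\mathcal A\times\mathcal D)$ for linear spaces $\mathcal A\subseteq\mathfrak A$ and $\mathcal D\subseteq\mathfrak D$ of total dimension $|V|+|E|$.*

*Proof:* (i) The expansion is immediate. The identity follows from $\operatorname{tr}(DA)=\operatorname{tr}(A^2)=0$.

(ii) Since $\det(I+A)=1$ and $\operatorname{tr}(Q^{-1}A)=0$,

$$\operatorname{tr}\phi^{-1}+\log\det\phi-|V|=\big\{\operatorname{tr}Q^{-1}+\log\det Q-|V|\big\}+\operatorname{tr}(A^\top Q^{-1}A).$$

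The left side is $O(\varepsilon^2)$, and both terms on the right are non-negative. The first gives $Q=I+O(\varepsilon)$. The second then gives $|A|=O(\varepsilon)$.

(iii) For any other parameters $(B',\Xi')$ we have $W\cdot\Sigma'=\phi(A,D)$, where

$$A=\Xi^{-1/2}(B'-B)B^{-1}\Xi^{1/2},\qquad D_u=\Lambda^{-1/2}\cdot(\Lambda-\Lambda'),\qquad D_{V\setminus u}=\Omega^{-1/2}\cdot(\Omega'-\Omega).$$

These are injective linear functions of the changes in the parameters.

The $(\alpha,\beta)$ entry of $(B'-B)B^{-1}$ vanishes unless $\beta$ is a proper ancestor of $\alpha$. In that case $\alpha\notin u$, and fixability of $\beta$ places the two vertices in different blocks. Since $\Xi$ is block diagonal, it follows that $A\in\mathfrak A$. □

*Proof of Theorem 5.2:* Let $A_j\cdot\mathcal N(\mathcal G)\to L$, and let $\Sigma\in L$. Choose $\Sigma_j\in\mathcal N(\mathcal G)$ with $A_j\cdot\Sigma_j\to\Sigma$. Take $W_j,\mathcal A_j,\mathcal D_j$ from Lemma 5.1(iii). The matrices $O_j=A_jW_j^{-1}$ satisfy $O_jO_j^\top\to\Sigma$.

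Along a subsequence, $O_j$ tends to an invertible matrix $O$. We may also suppose that the linear spaces tend to spaces $\mathcal A\subseteq\mathfrak A$ and $\mathcal D\subseteq\mathfrak D$ of the same dimensions. Then $O^{-1}\cdot L$ contains $\phi(\mathcal A\times\mathcal D)$. By Lemma 5.1(ii), its points near $I$ are images of points of $\mathcal A\times\mathcal D$ near zero. By Lemma 5.1(i), $\phi$ restricted to this space is an immersion at zero. This proves the first claim.

Now take any $\Sigma_j\in\mathcal N(\mathcal G)$ and $n_j\to\infty$. The same estimates show that, along a subsequence, $\sqrt{n_j}(W_j\cdot\mathcal N(\mathcal G)-I)$ converges to the linear space $\{D-A-A^\top:A\in\mathcal A,\,D\in\mathcal D\}$. This space has dimension $|V|+|E|$.

Two whitening matrices differ by an orthogonal factor. So for two such graphs, the limits in (3) are nested linear spaces whose dimensions differ by $d$. Lemma 2.1 gives $\chi^2_d$. □

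### 5.2 Tests for a Randomized Treatment

Let $\mathcal G$ be any ancestral graph. Let $\Gamma$ be a set of vertices, none of which is an endpoint of an undirected edge. Form $\mathcal G^\Gamma$ by adding a vertex $t$ and the edges $t\to\gamma$ for $\gamma\in\Gamma$. The *treatment test* for $\Gamma\ne\emptyset$ is the pair $(\mathcal N(\mathcal G^\emptyset),\mathcal N(\mathcal G^\Gamma))$.

The relevant condition is:

> **(T)** No vertex of $\Gamma$ has both a spouse and a descendant in the same district of the induced subgraph $\mathcal G_{V\setminus\Gamma}$.

For $\Gamma=\{\gamma\}$, this says exactly that $\gamma$ is fixable.

**Theorem 5.5** *If (T) holds, then $\chi^2_{|\Gamma|}$ is the only limit law of the treatment test. If (T) fails, then there is a sequence of null distributions under which, for every $x>0$,*

$$\liminf_{n\to\infty}P(\Delta_n>x)>P(\chi^2_{|\Gamma|}>x).$$

For $\Sigma\in\mathcal N(\mathcal G)$, let $R_K(\Sigma)$ be the span of the rows of $B$ indexed by $K$, regarded as linear forms. Let $L(\Sigma)$ be the annihilator of $R_{V\setminus\Gamma}(\Sigma)$. It is spanned by the columns of $B^{-1}$ indexed by $\Gamma$. The model $\mathcal N(\mathcal G^\Gamma)$ then says that

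$$X\mid t\sim N(th,\Sigma),\qquad \Sigma\in\mathcal N(\mathcal G),\quad h\in L(\Sigma).$$

The next two Lemmas show that (T) decides whether $L$ is uniformly continuous in whitened coordinates.

**Lemma 5.3** *Assume (T). Let $\Sigma_j,\Sigma_j'\in\mathcal N(\mathcal G)$, let $W_j$ whiten $\Sigma_j$, and suppose $W_j\cdot\Sigma_j'\to I$. Then the orthogonal projections onto $W_jL(\Sigma_j)$ and $W_jL(\Sigma_j')$ differ by $o(1)$.*

*Proof:* We suppress $j$, and measure angles between linear forms using $\Sigma$. The space $R_{V\setminus\Gamma}(\Sigma)$ is the orthogonal sum of $R_{u\setminus\Gamma}$ and the spaces $R_K(\Sigma)$, where $K$ runs over the districts of $\mathcal G_{V\setminus(\Gamma\cup u)}$. The first summand does not depend on $\Sigma$. It therefore suffices to show that each $R_K(\Sigma')$ approaches $R_K(\Sigma)$.

Let $V^*$ consist of $u$, $K$ and the ancestors of $K$. The margin on $V^*$ is parametrized by restricting the parameters (RS, Lemma 8.5). A spouse of $K$ outside $K$ belongs to $\Gamma$, so by (T) it is not in $V^*$. Thus $K$ is a whole district of $\mathcal G_{V^*}$. We work in this margin.

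Let $\Sigma^{(1)}$ take the rows of $B$ and the block of $\Xi$ indexed by $K$ from $\Sigma'$, and all other parameters from $\Sigma$. Let $\Sigma^{(2)}$ make the opposite choices. Define

$$\psi(\tilde\Sigma)=\operatorname{tr}(\tilde\Sigma^{-1}\Sigma)-\log\det(\tilde\Sigma^{-1}\Sigma)-|V^*|\ \ge0.$$

Up to a constant, this equals $\operatorname{tr}(\tilde\Xi^{-1}\tilde B\Sigma\tilde B^\top)+\log\det\tilde\Xi$. It is thus a function of the parameters of $K$ plus a function of the others. Hence

$$\psi(\Sigma^{(1)})+\psi(\Sigma^{(2)})=\psi(\Sigma')\to0.$$

So $\Sigma^{(1)}$ tends to $I$ in coordinates that whiten $\Sigma$.

Finally, $R_K(\Sigma')$ and $R_K(\Sigma)$ are the orthogonal complements of the same space $R_{V^*\setminus K}(\Sigma)$, under $\Sigma^{(1)}$ and $\Sigma$ respectively. The claim follows. □

**Lemma 5.4** *Suppose (T) fails. For each $\delta\in(0,1)$ there are $\Sigma,\Sigma'\in\mathcal N(\mathcal G)$ and a matrix $W$ whitening $\Sigma$ such that $W\cdot\Sigma'=I+O(\delta)$, while the orthogonal projections onto $WL(\Sigma)$ and $WL(\Sigma')$ differ by at least $2^{-1/2}$ in operator norm.*

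*Proof:* Let $\gamma$ violate (T). Choose a shortest path $\gamma\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_k=\alpha$ with all $v_i\notin\Gamma$ and with $\alpha$ a descendant of $\gamma$. Since $\mathcal G$ is ancestral, $k\ge2$. Choose also a directed path $\gamma=\pi_0\to\cdots\to\pi_l\to\alpha$. By minimality, the two paths meet only at their endpoints.

Let $\xi$ be a standard normal vector indexed by $V$. Define

$$\begin{aligned}
X_{\pi_i}&=X_{\pi_{i-1}}+\delta\xi_{\pi_i}&&(1\le i\le l),\\
X_{v_i}&=\xi_{v_i}-\xi_{v_{i-1}}&&(1<i<k),\\
X_\alpha&=\delta\xi_\alpha-\xi_{v_{k-1}},
\end{aligned}$$

and $X_\beta=\xi_\beta$ for all other vertices, including $\gamma$ and $v_1$. Define $X'$ by changing two coordinates:

$$X'_{v_1}=X_{v_1}-\delta\xi_\gamma,\qquad X'_\alpha=X_\alpha+\delta X_{\pi_l}.$$

In both systems, the non-zero coefficients lie on the directed path and the error correlations lie on the bi-directed path. So the covariance matrices $\Sigma$ and $\Sigma'$ belong to $\mathcal N(\mathcal G)$.

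Let $W$ be the map $X\mapsto\xi$. It recovers $\xi_{v_i}$, for $i<k$, as $X_{v_1}+\dots+X_{v_i}$. It recovers $\xi_\alpha$ as $\delta^{-1}(X_{v_1}+\dots+X_{v_k})$. Since $X_{\pi_l}-\xi_\gamma=\delta\sum_{i\ge1}\xi_{\pi_i}$, the difference $WX'-\xi$ is $\delta$ times a fixed linear function of $\xi$. Thus $W\cdot\Sigma'=I+O(\delta)$.

Under $\Sigma$, the form $\xi_\alpha$ is a combination of residuals at vertices outside $\Gamma$. So every vector of $WL(\Sigma)$ has $\alpha$-coordinate zero.

On the other hand, column $\gamma$ of $B'^{-1}$ equals 1 at $\pi_0,\dots,\pi_l$, equals $\delta$ at $\alpha$, and vanishes elsewhere. Its image under $W$ equals 1 at $\gamma$ and $\alpha$, and vanishes elsewhere. After normalization, this vector of $WL(\Sigma')$ is at distance at least $2^{-1/2}$ from $WL(\Sigma)$. □

*Proof of Theorem 5.5:* Whiten the true covariance matrix $\Sigma$ of $X$, and scale $t$ to have variance 1. Let $S$, $F_n$ and $\operatorname{dev}_n$ refer to the observations $X_1,\dots,X_n$ alone. Put

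$$z=\Big(\sum t_i^2\Big)^{-1/2}\sum t_iX_i,\qquad z_0=(nS)^{-1/2}\sum t_iX_i.$$

Under the null hypothesis, $z_0$ is standard normal and independent of the $X_i$. Also $z=z_0+o_P(1)$. Maximizing the likelihood over $h$ gives

$$\Delta_n=\max_{\tilde\Sigma\in\mathcal N(\mathcal G)}\big\{\operatorname{dev}_n(\mathcal N(\mathcal G))-F_n(\tilde\Sigma)+g(\tilde\Sigma)\big\}. \tag{6}$$

Here $g(\tilde\Sigma)$ is the squared length of the projection of $z$ onto $L(\tilde\Sigma)$, in the inner product $\tilde\Sigma^{-1}$. Let $\Pi$ be the orthogonal projection onto $L(\Sigma)$.

Suppose (T) holds. By the proof of Lemma 2.1, the maximizer in (6) and the null estimate $\hat\Sigma$ both tend to $I$ in probability. By Lemma 5.3, $g=z_0^\top\Pi z_0+o_P(1)$ at both points. Hence $\Delta_n=z_0^\top\Pi z_0+o_P(1)$ along every sequence of null distributions. This gives the first claim.

Suppose (T) fails. Take $\Sigma$ and $\Sigma'$ from Lemma 5.4 with $\delta=1/n$. Then $F_n(\Sigma')=F_n(\Sigma)+o_P(1)$. Let $\Pi'$ and $\hat\Pi$ be the orthogonal projections onto $L(\Sigma')$ and $L(\hat\Sigma)$. At least one of $\Pi,\Pi'$ differs from $\hat\Pi$ by $1/3$ or more in operator norm; call it $\Pi^*$.

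Both $\hat\Pi$ and $\Pi^*$ are functions of the $X_i$. By (6),

$$\Delta_n\ge\max\big\{z_0^\top\hat\Pi z_0,\;\;z_0^\top\Pi^*z_0-F_n(\Sigma)\big\}-o_P(1).$$

The first term in the maximum has exactly the law $\chi^2_{|\Gamma|}$.

Conditionally on the $X_i$, consider the event

$$z_0^\top\hat\Pi z_0<x,\qquad z_0^\top\Pi^*z_0>x+2.$$

It is open, and it is non-empty because distinct projections of equal rank have non-nested kernels. Its probability is therefore positive. By compactness, this probability is bounded below over all pairs of projections of rank $|\Gamma|$ at distance at least $1/3$.

Finally, $P(F_n(\Sigma)\le1)$ has a positive limit. The intersection of these two events thus adds a fixed positive amount to the limiting rejection probability. □

**Corollary 5.6** *Consider a class of ancestral graphs closed under the operations $\mathcal G\mapsto\mathcal G^\Gamma$ with $|\Gamma|\le1$. The χ² approximation is uniform for each pair of nested models in the class if and only if every vertex of every graph in the class is fixable.*

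*Proof:* Sufficiency is Theorem 5.2. A vertex $\gamma$ that is not fixable has a spouse, and hence no undirected edge. Necessity follows by applying Theorem 5.5 to $\Gamma=\{\gamma\}$. □

## 6 Relation to Other Work

### 6.1 Smooth Classes of Graphical Models

Smoothness of Gaussian ancestral graph models is Theorem 8.23 of RS. Global identifiability and smoothness have since been established for larger classes of path diagrams (Drton et al., 2011; Shpitser et al., 2018). Those classes contain the graphs of Theorem 3.5, so their regularity cannot be made uniform either.

Some difficulties within smooth classes were already known. Drton and Richardson (2004) found multimodal likelihoods. Evans (2020) showed that distinct ancestral graph models may have high-order contact, which makes them hard to tell apart. Sankararaman et al. (2019) gave bow-free models in which recovery of the parameters is arbitrarily ill conditioned. These results do not determine the possible null laws of the deviance.

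### 6.2 Singular Hypotheses

The closest statistical work is Drton (2009). It describes the limit of the deviance at a fixed point of a semialgebraic model through the tangent cone. Theorem 4.2 allows moving points, and proves that every resulting law occurs between smooth graphical models one edge apart. The singular model underlying Section 2.5 was analysed by Drton and Sullivant (2007). Tests near singular points are studied by Mitchell et al. (2019).

The use of drifting sequences follows the literature on weak instruments (Staiger and Stock, 1997). Andrews and Mikusheva (2016) relate failures of χ² approximations to the curvature of smooth hypotheses. The mechanism behind the second half of Theorem 5.5 resembles the unidentified nuisance parameter of Davies (1977).

### 6.3 Sources of the Methods

Encoding arithmetic in geometric constraints is the method of the universality theorem of Mnëv (1988). Boege (2022) developed it for general systems of Gaussian conditional independence constraints, and Lemma 3.3 is in that tradition. Such systems need not be graphical or smooth. The additional content of Theorem 3.5 is that the encoding takes place within maximal ancestral graphs and preserves likelihood ratios in the limit.

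The orthogonality in Lemma 5.1(i) extends an observation on bi-directed chain graphs in Drton et al. (2009). Lemma 5.3 uses the factorization over districts of Tian and Pearl (2002).

## 7 Discussion

Ancestral graphs remove the singularities of Gaussian latent variable models at every fixed distribution. Theorem 3.5 shows that all those singularities return as degenerations. Theorem 4.2 shows that smoothness places no restriction on the limit laws beyond the one already imposed by semialgebraicity.

The irregular limits require covariance matrices that approach singularity. They do not affect the usual asymptotics on compact subsets of a model. Near-singularity alone is not the cause, however, since Theorem 5.2 needs no bound on the condition number. The graphs of Theorem 3.5 are large and dense, but Theorem 5.5 shows that uniformity already fails in small and sparse ones.

We have not characterized the individual graphs whose degenerations are all smooth. Fixability of every vertex is sufficient but not necessary, since every complete ancestral graph gives the saturated model. A full characterization remains open, as does the extension of Theorem 5.5 to arbitrary one-edge tests.
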